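# MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS: HOW REGULAR CAN A REGULARIZATION WITH M-STATIONARY LIMITS BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization of Hoheisel, Kanzow and Schwartz for mathematical programs with vanishing constraints (MPVCs) has M-stationary limit points, but its subproblems violate the Abadie constraint qualification at a corner. We ask whether this can be avoided. We consider all schemes that keep the objective function and replace each vanishing constraint by finitely many $C^1$ constraints, possibly involving locally bounded auxiliary variables. If such a scheme has M-stationary limits and no auxiliary variables, the Abadie condition must fail. With any number of auxiliary variables, cone-continuity, quasinormality and the local error bound must fail. However, one auxiliary variable per vanishing constraint suffices for the Abadie condition. We give an explicit $C^2$ scheme for which MPVC-CPLD at a point yields both M-stationarity of this point, if it is a limit of KKT points, and the Abadie condition for the subproblems nearby. Under the same assumption, the original subproblems may have no KKT point at all. If the new subproblems are solved with a tolerance of smaller order than the regularization parameter, limits satisfying MPVC-MFCQ are T-stationary. No scheme in the class guarantees M-stationarity for positive tolerances.

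**Key Words:** Mathematical programs with vanishing constraints, Abadie constraint qualification, Regularization method, Lifting, M-stationarity, Inexact solutions.

## 1 Introduction

The subject of this paper is the *mathematical program with vanishing constraints* (MPVC)

$$
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & g_i(x)\le 0\quad \forall i=1,\dots,m,\\
& h_i(x)=0\quad \forall i=1,\dots,p,\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0\quad \forall i=1,\dots,l,
\end{array}\tag{1}
$$

with continuously differentiable $f,g_i,h_i,G_i,H_i:\mathbb R^n\to\mathbb R$. It goes back to Achtziger and Kanzow [1]. A common way to solve it is to solve a sequence of standard nonlinear programs depending on a parameter $t\downarrow0$.

Existing methods of this type trade regular subproblems against strong limit points. The global regularization [10] replaces $G_iH_i\le0$ by $G_iH_i\le t$. Under MPVC-MFCQ, its subproblems satisfy MFCQ locally, and its limits are T-stationary even for inexact solutions [8, Theorems 3.1 and 3.3]. They need not be M-stationary. Hoheisel, Kanzow and Schwartz [7], adapting [11], use an L-shaped set instead and obtain M-stationary limits under MPVC-CPLD. Their subproblems violate the Abadie constraint qualification (ACQ) at the corner of the L [7, Example 4.4]. The weaker Guignard condition is proved there under the stronger assumption MPVC-LICQ [7, Theorem 4.7].

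Dussault, Haddou and Migot [6] extend the L-shaped scheme to a family with M-stationary limits. The effect of inexact solutions on a number of specific schemes is studied in [8, 12]. For complementarity constraints, Lämmel and Shikhman [13] deal with the corner by keeping it as a nonsmooth disjunctive constraint, so that the subproblems are no longer smooth nonlinear programs.

We ask whether the defect in [7, Example 4.4] belongs to that particular construction or is forced by M-stationarity. For schemes that change only the constraints and keep auxiliary variables locally bounded (Definition 5.1), we obtain the following answer.

- Without auxiliary variables, every scheme with M-stationary limits violates ACQ (Theorem 5.2).
- With one auxiliary variable per vanishing constraint, there is a scheme which, under MPVC-CPLD, has M-stationary limits and locally satisfies ACQ (Theorems 4.1 and 4.2).
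- No number of auxiliary variables allows ACQ to be strengthened to cone-continuity, quasinormality or a local error bound. In particular, CPLD, MFCQ and LICQ are out of reach (Corollary 5.6).

The second result closes a real gap: Example 3.1 has affine data and satisfies MPVC-MFCQ, yet none of the subproblems from [7] has a KKT point. The table compares the new scheme with the two established ones. The assumptions on the MPVC are in parentheses, with the prefix MPVC omitted, and $\varepsilon$ is the tolerance.

| Scheme | Subproblems | Exact limits | Inexact limits |
|---|---|---|---|
| global [8, 10] | MFCQ (MFCQ) | T (MFCQ) | T (MFCQ, $\varepsilon=O(t)$) |
| L-shaped [7] | Guignard (LICQ) | M (CPLD) | need not be weakly stationary |
| lifted | Abadie (CPLD) | M (CPLD) | T (MFCQ, $\varepsilon=o(t)$) |

Auxiliary variables were used for complementarity constraints by Stein [16], and for vanishing constraints by Izmailov and Pogosyan [9], to obtain exact reformulations. Our lifting is different and serves to remove the corner. The topological idea behind the third result is also known: T-stationary points act as mountain passes [5], and Shikhman [15] shows by an example how a regularization inherits such a pass. We extend this argument to lifted subproblems that satisfy no constraint qualification. It does not decide whether ACQ is attainable, which is settled by the first two results.

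Section 2 collects the definitions. Section 3 introduces the lifted scheme, and Section 4 contains its convergence theory. The restrictions that apply to all schemes are proved in Section 5, and Section 6 closes with some remarks.

As for notation, $s_+:=\max\{s,0\}$ is taken componentwise, $\|\cdot\|$ is the Euclidean norm, and $e_1,e_2$ are the unit vectors of $\mathbb R^2$.

## 2 Preliminaries

### 2.1 Constraint Qualifications for Standard Nonlinear Programs

Consider the program

$$
\min f(x)\quad\text{s.t.}\quad c_j(x)\le0\quad\forall j\in J \tag{2}
$$

with finitely many $C^1$ constraints, where an equation is written as two inequalities. Let $Z$ be its feasible set and $V(x):=\|c(x)_+\|^2$. For $x^*\in Z$, let $J^*$ be the set of active indices, $\mathcal T_Z(x^*)$ the Bouligand tangent cone, and $\mathcal L_Z(x^*):=\{d\mid\nabla c_j(x^*)^Td\le0\ (j\in J^*)\}$ the linearized cone. By Farkas' lemma, $x^*$ is a KKT point if and only if $-\nabla f(x^*)$ lies in the polar cone $\mathcal L_Z(x^*)^\circ$.

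A family of vectors, some of them declared *free*, is *positive-linearly dependent* if a nontrivial linear combination vanishes in which all non-free members have nonnegative coefficients. In (2), no gradient is free.

**Definition 2.1** *A point $x^*\in Z$ satisfies*

*(a) ACQ if $\mathcal T_Z(x^*)=\mathcal L_Z(x^*)$, and the Guignard condition (GCQ) if these cones have the same polar;*

*(b) CPLD if every family of active gradients that is positive-linearly dependent at $x^*$ is linearly dependent at all nearby points;*

*(c) the cone-continuity property (CCP) if $x\mapsto\{\sum_{j\in J^*}\lambda_j\nabla c_j(x)\mid\lambda\ge0\}$ is outer semicontinuous at $x^*$;*

*(d) quasinormality if there are no $\lambda\ge0$, $\lambda\ne0$, and $x^k\to x^*$ such that $\sum_j\lambda_j\nabla c_j(x^*)=0$ and $c_j(x^k)>0$ whenever $\lambda_j>0$;*

*(e) the local error bound if $\operatorname{dist}(x,Z)=O(\|c(x)_+\|)$ as $x\to x^*$.*

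Each of LICQ, MFCQ and CRCQ, stated before equations are split, implies CPLD. Moreover, CPLD implies CCP, and CCP implies ACQ, see [3]. A local minimizer satisfying ACQ is a KKT point.

Following [8, 12], we call $x$ an *$\varepsilon$-stationary point* of (2) if there is a vector $\lambda$ with

$$
\Big\|\nabla f(x)+\sum_j\lambda_j\nabla c_j(x)\Big\|_\infty\le\varepsilon,\qquad c_j(x)\le\varepsilon,\quad\lambda_j\ge-\varepsilon,\quad|\lambda_jc_j(x)|\le\varepsilon\quad\forall j\in J.
$$

### 2.2 Stationary Points for MPVCs

Let $x^*$ be feasible for (1) and $I_g:=\{i\mid g_i(x^*)=0\}$. The indices $1,\dots,l$ are divided into the sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$ according to the signs of $H_i(x^*)$ (first subscript) and $G_i(x^*)$ (second subscript). We put $I_0:=I_{0+}\cup I_{00}\cup I_{0-}$.

**Definition 2.2** *The point $x^*$ is weakly stationary if*

$$
\nabla f(x^*)+\sum_i\lambda_i\nabla g_i(x^*)+\sum_i\mu_i\nabla h_i(x^*)-\sum_i\eta_i^H\nabla H_i(x^*)+\sum_i\eta_i^G\nabla G_i(x^*)=0, \tag{3}
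$$

*where $\lambda\ge0$ is supported in $I_g$, $\eta^G\ge0$ is supported in $I_{+0}\cup I_{00}$, and $\eta^H$ is supported in $I_0$ and nonnegative on $I_{0-}$. It is T-stationary if the multipliers can be chosen with $\eta_i^G\eta_i^H\le0$ for all $i\in I_{00}$. It is M-stationary if they can be chosen with $\eta_i^G\eta_i^H=0$ for all $i\in I_{00}$.*

### 2.3 MPVC-tailored Constraint Qualifications

Let $\mathcal F$ be the family consisting of

$$
\nabla g_i\ (i\in I_g),\qquad-\nabla H_i\ (i\in I_{0-}),\qquad\nabla G_i\ (i\in I_{+0}\cup I_{00})
$$

and of the free members $\nabla h_i$ $(i=1,\dots,p)$ and $\nabla H_i$ $(i\in I_{0+}\cup I_{00})$.

**Definition 2.3** *The point $x^*$ satisfies MPVC-LICQ if $\mathcal F$ is linearly independent at $x^*$, and MPVC-MFCQ if $\mathcal F$ is positive-linearly independent at $x^*$. It satisfies MPVC-CPLD if every subfamily that is positive-linearly dependent at $x^*$ is linearly dependent at all nearby points.*

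Each of these conditions implies the next. Positive-linear independence persists under small perturbations, and there are only finitely many subfamilies. Hence MPVC-CPLD provides an open neighbourhood $U$ of $x^*$ with the following property:

(P) A subfamily of $\mathcal F$ that is positive-linearly dependent at some point of $U$ is linearly dependent at every point of $U$.

## 3 A Lifted Relaxation Approach

The subproblem NLP$(t)$ of [7] arises from (1) by replacing $G_i(x)H_i(x)\le0$ with $\Phi(G_i(x),H_i(x);t)\le0$, where

$$
\Phi(a,b;t):=\begin{cases}a(b-t),&a+b\ge t,\\-\tfrac12\big(a^2+(b-t)^2\big),&a+b<t.\end{cases}
$$

The inequality $\Phi\le0$ means that $a\le0$ or $b\le t$. We denote the feasible set of NLP$(t)$ by $X(t)$. The following modification of [7, Example 2.5] shows that MPVC-CPLD does not guarantee the KKT points whose limits are studied in [7, Theorem 4.1].

**Example 3.1** Let $n=4$, $f(x)=x_1+x_2-4x_3-x_4$, and

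$$
g_1=x_4-4x_1,\quad g_2=x_4-4(x_2-x_3),\quad(G_1,H_1)=(x_1,x_2),\quad(G_2,H_2)=(1,x_3).
$$

We have

$$
f+\tfrac34g_1+\tfrac14g_2=-2x_1-3x_3,\qquad f+\tfrac14g_1+\tfrac34g_2=-2x_2-x_3 .
$$

Hence $(0,t,t,0)^T$ is the unique solution of NLP$(t)$, and the origin is the unique solution of the MPVC. MPVC-MFCQ holds at the origin, as the fourth components of the gradients show.

Suppose that $x$ is a KKT point of NLP$(t)$ for some $t>0$. Collect the coefficients of $\nabla G_i$ and $-\nabla H_i$ into $\eta^G_i$ and $\eta^H_i$. Then

$$
\lambda_1+\lambda_2=1,\qquad\eta_1^G=4\lambda_1-1,\qquad\eta_1^H=1-4\lambda_2,\qquad\eta_2^H=-4\lambda_1 .
$$

The form of $\Phi$ gives $\eta_1^G\ge0$ and $\eta_1^G\eta_1^H=0$, so $\{\lambda_1,\lambda_2\}=\{\frac14,\frac34\}$. Thus $g_1(x)=g_2(x)=0$, and $\eta_2^H<0$ forces $x_3=t$. It follows that $x_1=x_2-t$.

If $\lambda_1=\frac34$, then $\eta^G_1>0$, which requires $x_1=0$ and $x_2>t$. If $\lambda_1=\frac14$, then $\eta_1^H<0$, which requires $x_1>0$ and $x_2=t$. Both are impossible. So NLP$(t)$ has no KKT point for any $t>0$. $\Diamond$

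We keep the set $X(t)$, but describe it as a projection. Let

$$
\theta(s):=\begin{cases}s,&s\le0,\\ s-4s^3+4s^4,&0\le s\le\frac12,\\ \frac14,&s\ge\frac12.\end{cases}
$$

On $[0,\frac12]$ we have $\theta'(s)=(1-2s)^2(1+4s)$. Hence $\theta$ is a $C^2$ function with $0\le\theta'\le1$, $\theta'(0)=1$ and $\theta\le\frac14$, and $\theta(s)$ has the sign of $s$. For $(a,b,y)\in\mathbb R^3$, we abbreviate

$$
u:=\theta(a),\qquad v:=\theta(b-1),\qquad w:=u+v+\tfrac12,\qquad\omega:=w_+^{5/2},
$$

and define a $C^2$ mapping $\psi:\mathbb R^3\to\mathbb R^3$ by

$$
\psi_1:=u+y-\omega,\qquad\psi_2:=v-y-\omega,\qquad\psi_3:=w^5-y^2 .
$$

For $t>0$, the *lifted problem* LNLP$(t)$ in the variables $(x,y)\in\mathbb R^n\times\mathbb R^l$ is

$$
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & g(x)\le0,\quad h(x)=0,\quad H(x)\ge0,\\
& t\,\psi\big(G_i(x)/t,\;H_i(x)/t,\;y_i\big)\le0\quad\forall i=1,\dots,l.
\end{array}
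$$

Geometrically, $\psi_3\le0$ removes the wedge $|y|<\omega$ from $\mathbb R^3$. Above the wedge, $\psi_1\le0$ enforces $a\le0$. Below it, $\psi_2\le0$ enforces $b\le1$. The two parts are joined around the edge $w=y=0$. This edge is a cusp, so the vanishing gradient of $\psi_3$ correctly reports that no direction is lost there.

We record a formula for later use. For $\xi\in\mathbb R^3$,

$$
\sum_{j=1}^3\xi_j\nabla\psi_j=\begin{pmatrix}\theta'(a)(\xi_1+\kappa)\\ \theta'(b-1)(\xi_2+\kappa)\\ \xi_1-\xi_2-2\xi_3y\end{pmatrix},\qquad\kappa:=5\xi_3w^4-\tfrac52(\xi_1+\xi_2)w_+^{3/2}. \tag{4}
$$

If $w\ge0$, then $\kappa=\frac52w^{3/2}(2\xi_3\omega-\xi_1-\xi_2)$.

**Lemma 3.2** *The following statements hold.*

*(a) $w\le1$ and $\psi_1+\psi_2\le-\frac14$ everywhere.*

*(b) $\psi_3\le0$ if and only if $|y|\ge\omega$. Moreover, $\psi_3=0$ if and only if $w\ge0$ and $|y|=\omega$.*

*(c) The projection of the feasible set of LNLP$(t)$ onto the $x$-space is $X(t)$.*

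*(d) Every point with $\psi\le0$ is of at least one of the following types:*

- *(G) $y=\omega>0$ and $a=0$. Exactly $\psi_1$ and $\psi_3$ are active, and $b>\frac14$.*
- *(H) $y=-\omega<0$ and $b=1$. Exactly $\psi_2$ and $\psi_3$ are active, and $a>-\frac34$.*
- *(D) $\psi_2<0$, and $y=\omega>0$ does not hold.*
- *(U) $\psi_1<0$, and $y=-\omega<0$ does not hold.*

**Proof.** (a) The first claim follows from $\theta\le\frac14$. Furthermore, $\psi_1+\psi_2=w-2w_+^{5/2}-\frac12$, and the maximum of $w-2w_+^{5/2}$ is $\frac35\cdot5^{-2/3}<\frac14$. Statement (b) is immediate.

(c) Let $\psi\le0$. If $y\ge\omega$, then $u\le0$, and if $y\le-\omega$, then $v\le0$. So $a\le0$ or $b\le1$. Conversely, if $a\le0$, take $y:=\omega-u$. Then $\psi_1=0$ and $\psi_3\le0$, and $\psi_2<0$ by (a). If $b\le1$, take $y:=v-\omega$.

(d) If $y=\omega>0$, then $\psi_1=u$, and we are in case (G) or (U). If $y=-\omega<0$, we are in case (H) or (D). Otherwise, (a) gives (D) or (U). The bounds on $a$ and $b$ hold because $w>0$ implies $u,v>-\frac34$. $\square$

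Let $(x,y)$ be feasible for LNLP$(t)$. Let $J_G$ and $J_H$ be the sets of indices $i$ for which $(G_i(x)/t,H_i(x)/t,y_i)$ is of type (G) and (H), respectively. The associated *reduced program*, in the variable $x'$, is

$$
\begin{array}{ll}
\min & f(x')\\
\text{s.t.} & g(x')\le0,\quad h(x')=0,\quad H(x')\ge0,\\
& G_i(x')\le0\ \ (i\in J_G),\qquad H_i(x')\le t\ \ (i\in J_H).
\end{array}\tag{5}
$$

The point $x$ is feasible for (5), and the constraints in the last line are active at $x$.

**Lemma 3.3** *Let $(x,y)$ be feasible for LNLP$(t)$.*

*(a) $(x,y)$ is a KKT point of LNLP$(t)$ if and only if $x$ is a KKT point of (5).*

*(b) If ACQ for (5) holds at $x$, then ACQ for LNLP$(t)$ holds at $(x,y)$.*

**Proof.** (a) Fix $i$ and drop this index. The multiplier $\xi\ge0$ is supported on the active components of $\psi$. Since $f$ does not depend on $y$, it satisfies $\xi_1-\xi_2-2\xi_3y=0$. We determine the vectors (4) that can arise in this way.

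In case (G), we have $\xi_2=0$ and $\xi_1=2\xi_3\omega$, so $\kappa=0$. The vector (4) is $(\xi_1,0,0)^T$, where $\xi_1\ge0$ is arbitrary. In case (H), we likewise obtain $(0,\xi_2,0)^T$ with arbitrary $\xi_2\ge0$.

In case (D), we have $\xi_2=0$ and $\xi_3y\le0$, hence $\xi_1=\xi_3y=0$. If $\xi_3>0$, then $y=0$ and therefore $w=0$. So (4) vanishes. Case (U) is symmetric. This proves (a).

(b) Let $(d,d')$ belong to the linearized cone of LNLP$(t)$ at $(x,y)$. The combinations of active gradients found in (a) show that $\nabla G_i(x)^Td\le0$ for $i\in J_G$ and $\nabla H_i(x)^Td\le0$ for $i\in J_H$. Thus $d$ lies in the linearized cone of (5). By assumption, there are $\tau_k\downarrow0$ and feasible points $x^k=x+\tau_kd+o(\tau_k)$ of (5).

Fix $i$ and drop it again. Put $(a_k,b_k):=(G(x^k),H(x^k))/t$, let $u_k,\omega_k$ be the corresponding values of $u,\omega$, and put $\tilde y_k:=y+\tau_kd'$. It suffices to find $y_k=\tilde y_k+o(\tau_k)$ with $\psi(a_k,b_k,y_k)\le0$ for all large $k$.

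Taylor's formula gives $\psi_j(a_k,b_k,\tilde y_k)\le o(\tau_k)$ for $j=1,2,3$. Where $w>0$, we have $\psi_3=(\omega-y)(\omega+y)$. Therefore

$$
\omega_k-\tilde y_k\le o(\tau_k)\ \text{ if }y=\omega>0,\qquad\omega_k+\tilde y_k\le o(\tau_k)\ \text{ if }y=-\omega<0. \tag{6}
$$

In case (G), feasibility for (5) gives $u_k\le0$. Let $y_k$ be the projection of $\tilde y_k$ onto the interval $[\omega_k,\omega_k-u_k]$. By (6) and the estimate for $\psi_1$, we have $y_k-\tilde y_k=o(\tau_k)$. The first and third constraints hold by construction, and the second holds by continuity.

In case (D), put $y_k':=\tilde y_k-\psi_1(a_k,b_k,\tilde y_k)_+$. Let $y_k:=y_k'$ if $|y_k'|\ge\omega_k$, and $y_k:=-\omega_k$ otherwise. Then $y_k\le y'_k$ and $|y_k|\ge\omega_k$, so the first and third constraints hold. The second alternative can occur infinitely often only if $|y|=\omega$, which leaves two possibilities.

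- If $\omega=0$, then $0<y_k'-y_k<2\omega_k=o(\tau_k)$, because the gradient of $\omega$ vanishes at the zeros of $\omega$.
- If $y=-\omega<0$, then $0<y'_k-y_k\le\tilde y_k+\omega_k\le o(\tau_k)$ by (6).

Hence $y_k-\tilde y_k=o(\tau_k)$, and the second constraint holds by continuity. Cases (H) and (U) are symmetric to (G) and (D). $\square$

Every KKT point $x$ of NLP$(t)$ lifts to a KKT point of LNLP$(t)$. To see this, choose $y_i=\omega$ if $G_i(x)=0$ and $H_i(x)>t$, choose $y_i=-\omega$ if $H_i(x)=t$ and $G_i(x)>0$, and take any feasible $y_i$ otherwise. Then apply Lemma 3.3(a).

## 4 Convergence Results

Let $x^*$ be feasible for (1), and let $(x,y)$ be feasible for LNLP$(t)$. Put $I_H(x):=\{i\mid H_i(x)=0\}$. By Lemma 3.2(d), the sets $I_H(x)$, $J_G$ and $J_H$ are pairwise disjoint. If $t$ is small and $x$ is close to $x^*$, the same lemma and continuity give

$$
\{i\mid g_i(x)=0\}\subseteq I_g,\quad I_H(x)\subseteq I_0,\quad J_G\subseteq I_{+0}\cup I_{00},\quad J_H\subseteq I_{0+}\cup I_{00}. \tag{7}
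$$

So the active gradients of (5) are members of $\mathcal F$, up to the signs of free members. Apart from the pairs $\pm\nabla h_i$, no member occurs twice.

We first show that the lifting preserves the convergence result of [7]. Once Lemma 3.3 is available, the argument is the one used there.

**Theorem 4.1** *Let $t_k\downarrow0$, and let $(x^k,y^k)$ be KKT points of LNLP$(t_k)$ with $x^k\to x^*$. Then $x^*$ is feasible for (1). If MPVC-CPLD holds at $x^*$, then $x^*$ is M-stationary.*

**Proof.** Feasibility follows from $x^k\in X(t_k)$. By Lemma 3.3(a) and Carathéodory's theorem, $-\nabla f(x^k)$ is a nonnegative combination of linearly independent active gradients of (5). After passing to a subsequence, the same gradients are used for all $k$, and (7) holds.

Suppose that the coefficients are unbounded. A normalized limit then shows that the corresponding subfamily of $\mathcal F$ is positive-linearly dependent at $x^*$. By MPVC-CPLD, it is linearly dependent at $x^k$ for large $k$, a contradiction.

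So we may pass to the limit, and by (7) we obtain weak stationarity. Since $I_H(x^k)$, $J_G$ and $J_H$ are disjoint, each index $i$ contributes at most one of $\nabla G_i$ and $\pm\nabla H_i$. Hence $\eta_i^G\eta_i^H=0$. $\square$

The next theorem is the purpose of the lifting. It uses the same assumption as Theorem 4.1, and no feasible point near $x^*$ is excluded.

**Theorem 4.2** *Let $x^*$ be feasible for (1) and satisfy MPVC-CPLD. Then there are $T>0$ and a neighbourhood $U$ of $x^*$ such that, for all $t\in(0,T]$, ACQ for LNLP$(t)$ holds at every feasible point $(x,y)$ with $x\in U$. If $g,h,G,H$ are affine, ACQ holds at every feasible point for every $t>0$.*

**Proof.** Choose $T$ and an open set $U$ such that (P) and (7) hold. Consider a family of active gradients of (5) that is positive-linearly dependent at $x\in U$. If it contains a pair $\pm\nabla h_i$, it is linearly dependent everywhere. Otherwise, it corresponds to a subfamily of $\mathcal F$ that is positive-linearly dependent at $x$. By (P), it is linearly dependent on $U$.

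Thus (5) satisfies CPLD, and hence ACQ, at $x$. For affine data, (5) has affine constraints and always satisfies ACQ. Lemma 3.3(b) yields both assertions. $\square$

In contrast to Example 3.1, the KKT points required in Theorem 4.1 now exist.

**Corollary 4.3** *Let $x^*$ be a strict local minimizer of (1) satisfying MPVC-CPLD. Then, for all sufficiently small $t>0$, LNLP$(t)$ has a local minimizer $(x(t),y(t))$ that is a KKT point, and $x(t)\to x^*$ as $t\downarrow0$.*

**Proof.** Take a closed ball around $x^*$ in which $x^*$ is the unique solution of (1). Let $x(t)$ minimize $f$ over the intersection of this ball with $X(t)$. Since $x^*\in X(t)$, every accumulation point of $x(t)$ is feasible for (1) with value at most $f(x^*)$. So $x(t)\to x^*$. For small $t$, every feasible lift $(x(t),y(t))$ is a local minimizer of LNLP$(t)$, and Theorem 4.2 applies. $\square$

We turn to inexact solutions. Their harmful effect on the L-shaped scheme is known [8, 12] and is easy to see. Take $G=x_1$, $H=x_2$ and $f=x_1-x_2$. For every $s\in(0,t)$, the point $(s,t-s)^T$ is $s$-stationary for NLP$(t)$, with multiplier $1/s$. Its limit, the origin, is not even weakly stationary. The lifted scheme behaves better.

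**Theorem 4.4** *Let $t_k\downarrow0$ and $\varepsilon_k=o(t_k)$, and let $(x^k,y^k)$ be $\varepsilon_k$-stationary points of LNLP$(t_k)$ with $x^k\to x^*$. Then $x^*$ is feasible for (1). If MPVC-MFCQ holds at $x^*$, then $x^*$ is T-stationary.*

**Proof.** Assume $t_k\le1$ and put $\delta:=\varepsilon_k/t_k\to0$. We fix $i$, suppress the indices $i$ and $k$, and write $a=G_i(x^k)/t_k$ and $b=H_i(x^k)/t_k$. The multipliers $\nu$ of $H_i\ge0$ and $\xi$ of $t\psi\le0$ satisfy

$$
\begin{gathered}
\psi_j\le\delta,\qquad\xi_j\ge-\delta,\qquad|\xi_j\psi_j|\le\delta,\qquad|\xi_1-\xi_2-2\xi_3y|\le\delta,\\
b\ge-\delta,\qquad\nu\ge-\delta,\qquad|\nu b|\le\delta .
\end{gathered}\tag{8}
$$

From $\psi_3\le\delta$ we get $|y|\ge\omega-\sqrt\delta$, and hence $\min\{u,v\}\le\delta+\sqrt\delta$. For large $k$, this gives $a<\frac12$ or $b<\frac32$. So $x^*$ is feasible.

With $\kappa$ from (4), define

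$$
\eta^G:=\theta'(a)(\xi_1+\kappa),\qquad\eta^H:=\nu-\theta'(b-1)(\xi_2+\kappa).
$$

Together with the multipliers $\lambda,\mu$ of $g,h$, these numbers satisfy (3) at $x^k$ up to an error $o(1)$. Let $N$ be the norm of the full vector $(1,\lambda,\mu,\eta^G,\eta^H)$. On a subsequence, this vector divided by $N$ converges to some $(\bar\lambda_0,\bar\lambda,\bar\mu,\bar\eta^G,\bar\eta^H)\ne0$.

We show that the limit satisfies the sign and support conditions of T-stationarity. Then MPVC-MFCQ gives $\bar\lambda_0>0$, and division by $\bar\lambda_0$ completes the proof. The conditions on $\bar\lambda$ are clear. By Lemma 3.2(a) and (8),

$$
\min\{|\xi_1|,|\xi_2|\}\le8\delta\to0. \tag{9}
$$

Passing to a further subsequence, we have one of two cases for the index $i$.

*Case 1: $|\psi_3|$ is bounded away from zero.* Since $w\le1$, we have $|w|^5+y^2\le|\psi_3|+2$. Hence $w^4+|y|=O(|\psi_3|)$, and (8) yields $\xi_3w^4\to0$ and $\xi_3y\to0$. By (8) and (9), it follows that $\xi_1,\xi_2,\kappa\to0$. Thus $\eta^G\to0$ and $\eta^H-\nu\to0$. So $\bar\eta_i^G=0$ and $\bar\eta_i^H\ge0$. If $H_i(x^*)>0$, then $\nu\to0$ and $\bar\eta^H_i=0$.

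*Case 2: $\psi_3\to0$.* We may assume $w\to\bar w\in[0,1]$, and $y$ is bounded. Since $u,v\ge w-\frac34$, we have $a\ge-\frac78$ and $b\ge\frac18$ for large $k$. Hence $G_i(x^*)\ge0$ and $\nu\to0$.

If $i\in I_{0+}$, then eventually $\theta'(a)=0$, so $\bar\eta^G_i=0$. If $i\in I_{+0}$, then eventually $\theta'(b-1)=0$, so $\bar\eta_i^H=0$. It remains to prove $\bar\eta_i^G\ge0\ge\bar\eta_i^H$. Because $0\le\theta'\le1$ and $\xi_j\ge-\delta$, this follows from

$$
\liminf\ \kappa/N\ge0. \tag{10}
$$

First let $\bar w>0$. Then $\xi_3(\omega-|y|)=\xi_3\psi_3/(\omega+|y|)\to0$. By (8) and (9),

$$
2\xi_3|y|=|\xi_1-\xi_2|+o(1)=\xi_1+\xi_2+o(1).
$$

Hence $\kappa=\frac52w^{3/2}(2\xi_3\omega-\xi_1-\xi_2)\to0$, which gives (10).

Now let $\bar w=0$. Then $y\to0$, $\omega\to0$, and

$$
\kappa\ge-o(1)\,(1+|\xi_1|+|\xi_2|). \tag{11}
$$

So it suffices to show $\xi_1,\xi_2=O(N)$. Suppose that $\xi_1/N\to\infty$ on a subsequence. Then $\xi_2\to0$ by (9), and $\psi_1\to0$ by (8). Thus $u\to0$, so $a\to0$ and $\theta'(a)\to1$. By (11), we get $\eta^G\ge\xi_1/2$ for large $k$, which contradicts $|\eta^G|\le N$. The same argument with $\psi_2$ and $-\eta^H$ applies to $\xi_2$. This proves (10). $\square$

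## 5 Limits of Regularization Schemes

We now show in which respects these results cannot be improved. Let $S:=\{(a,b)\in\mathbb R^2\mid b\ge0,\ ab\le0\}$.

**Definition 5.1** *A scheme with $q\ge0$ auxiliary variables assigns to each $t>0$ a finite system of $C^1$ inequalities $c(z,y;t)\le0$ in $(z,y)\in\mathbb R^2\times\mathbb R^q$. Its solution set $Z(t)$ and the projection $S(t)$ of $Z(t)$ onto $\mathbb R^2$ must satisfy:*

*(A1) $S(t)\to S$ as $t\downarrow0$ in the sense of Painlevé and Kuratowski.*

*(A2) For each $t$ and each bounded set $K\subseteq\mathbb R^2$, the set $Z(t)\cap(K\times\mathbb R^q)$ is bounded.*

*The subproblems of the scheme arise from (1) by replacing the $i$-th pair of vanishing constraints with $c(G_i(x),H_i(x),y_i;t)\le0$.*

*The scheme is M-convergent if the following holds for every MPVC and every sequence $t_k\downarrow0$: whenever the $x$-components of KKT points of the subproblems converge to a point satisfying MPVC-LICQ, this point is M-stationary.*

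The L-shaped scheme is M-convergent with $q=0$, and the lifted scheme is M-convergent with $q=1$. Condition (A2) prevents a scheme from simply sending the corner to infinity, for instance by the equation $y\,(a^2+(b-t)^2)=1$.

All negative results concern the model constraints $G=z_1$, $H=z_2$, for which MPVC-LICQ holds everywhere. The feasible set of the subproblem is then $Z(t)$, and constraint qualifications refer to the system $c\le0$.

### 5.1 Schemes without Auxiliary Variables

We follow the ridge of the distance function until it reaches the feasible set, and show that it arrives at a reentrant corner. The method is in the spirit of the propagation of singularities of semiconcave functions [2], but the proof is self-contained.

**Theorem 5.2** *Consider an M-convergent scheme with $q=0$, and let $r>0$. Then, for all sufficiently small $t>0$, ACQ is violated at some point $z\in S(t)$ with $\|z\|\le r$.*

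**Proof.** Put $\delta:=1/100$. We say that a unit vector has *type* 1, 2 or 3 if it lies within distance $\delta$ of $e_1$, $e_2$ or $-e_2$, respectively.

*Step 1. For small $t$, every unit vector in $\mathcal L_{S(t)}(z)^\circ$, where $z\in S(t)$ and $\|z\|\le r$, has one of these types.*

Otherwise, there are $t_k\downarrow0$, points $z^k\in S(t_k)$ with $z^k\to z^*\in S$, and unit vectors $n^k\in\mathcal L_{S(t_k)}(z^k)^\circ$ with $n^k\to n^*\notin\{e_1,e_2,-e_2\}$. We may assume $\|n^k-n^*\|\le4^{-k}$. Interpolating with rescaled copies of a smooth step function, we obtain a $C^1$ curve $\gamma:\mathbb R\to\mathbb R^2$ with

$$
\gamma(2^{-k})=n^k,\qquad\gamma'(2^{-k})=0,\qquad\gamma(0)=n^* .
$$

Consider the MPVC in $(z,s)\in\mathbb R^3$ with $f=-\gamma(s)^Tz$, $G=z_1$ and $H=z_2$. The points $(z^k,2^{-k})$ are KKT points of its subproblems, so $(z^*,0)$ is M-stationary. This gives $n^*=\eta^Ge_1-\eta^He_2$ with $\eta^G\ge0$ and $\eta^G\eta^H=0$, a contradiction.

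*Step 2. The ridge.*

Let $t$ be small, put $C:=S(t)$, and suppose that ACQ holds at all points of $C$ of norm at most $r$. Let $\Delta(z):=\operatorname{dist}(z,C)$. For $z\notin C$, let $\mathcal N(z)$ be the set of vectors $(z-z^\pi)/\Delta(z)$, where $z^\pi$ is a nearest point of $C$. Each such vector lies in $\mathcal T_C(z^\pi)^\circ$.

Let $B$ be the open ball of radius $r/3$ around the origin. By (A1), we may assume that $B$ meets $C$, so the nearest points for $z\in B$ have norm at most $r$. By ACQ and Step 1, every element of $\mathcal N(z)$, $z\in B\setminus C$, has one of the three types.

Let $R$ be the set of all $z\notin C$ for which $\mathcal N(z)$ contains both a vector of type 1 and a vector of type 2. The set of points at which a given type occurs is closed in $\mathbb R^2\setminus C$. So $R$ is closed in $\mathbb R^2\setminus C$, and connectedness gives:

(Q) If types 1 and 2 both occur on a segment in $B\setminus C$ and type 3 does not, then the segment meets $R$.

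Put $v_s:=(1+s,1-s)^T$ and $\sigma:=r/30$, and consider the segment $\{\sigma v_s\mid|s|\le\frac12\}$. It misses $S$. With $S$ in place of $C$, only the vectors $e_1$ and $e_2$ occur on it, with only $e_1$ at one endpoint and only $e_2$ at the other. By (A1), the distance functions converge locally uniformly, and nearest points in $S(t)$ accumulate at nearest points in $S$. So (Q) applies for small $t$. We obtain $z^0\in R$ with $\|z^0\|\le2\sigma$ and $\Delta(z^0)\le2\sigma$.

*Step 3. Descent along the ridge.*

Write $z'\preceq z$ if

$$
\big\|z-z'-(\Delta(z)-\Delta(z'))v_0\big\|\le\tfrac1{10}\big(\Delta(z)-\Delta(z')\big).
$$

This relation is reflexive, transitive and closed. Every $z\preceq z^0$ satisfies $\|z\|\le6\sigma$ and thus lies in $B$. We claim that arbitrarily close to each $z\in R\cap B$ there is a point $z'\in R$ with $z'\preceq z$ and $\Delta(z')<\Delta(z)$.

Consider $z'=z-\tau v_s$ with $|s|\le2\delta$ and small $\tau>0$. Let $n\in\mathcal N(z)$ and $n'\in\mathcal N(z')$. Estimating $\Delta(z')$ by means of the nearest point belonging to $n$, and $\Delta(z)$ by means of the one belonging to $n'$, we get

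$$
n^Tv_s-O(\tau)\le\frac{\Delta(z)-\Delta(z')}{\tau}\le(n')^Tv_s+O(\tau), \tag{12}
$$

uniformly in $s,n,n'$. We may take $n$ of type 1 or of type 2, and $\|v_s\|\le\frac32$. Therefore

$$
(n')^Tv_s\ge1+|s|-\tfrac32\delta-O(\tau).
$$

For small $\tau$, this excludes type 3 for $n'$. It also excludes type 2 at $s=2\delta$ and type 1 at $s=-2\delta$. By (Q), we have $z'\in R$ for some $s$.

For this $z'$, take $n$ and $n'$ of type 1 in (12). This gives $|\Delta(z)-\Delta(z')-\tau|\le4\delta\tau$ for small $\tau$. Hence

$$
\big\|z-z'-(\Delta(z)-\Delta(z'))v_0\big\|\le6\sqrt2\,\delta\tau\le\tfrac1{10}(1-4\delta)\tau\le\tfrac1{10}\big(\Delta(z)-\Delta(z')\big),
$$

and the claim follows.

*Step 4. The corner.*

Given $z^j\in R$ with $z^j\preceq z^0$, let $z^{j+1}$ minimize $\Delta$ over the nonempty compact set

$$
\{z\in R\mid z\preceq z^j,\ \Delta(z)\ge\Delta(z^j)/2\}.
$$

By Step 3, $\Delta(z^{j+1})=\Delta(z^j)/2$. With $\Delta_j:=2^{-j}\Delta(z^0)$, the sequence therefore converges to a point $\bar z\in C\cap B$ such that

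$$
\|z^j-\bar z-\Delta_jv_0\|\le\Delta_j/10\quad\forall j. \tag{13}
$$

The points $z^j-\Delta_jn$ with $n\in\mathcal N(z^j)$ belong to $C$. Taking $n$ of type 2 and of type 1, we obtain $d^1,d^2\in\mathcal T_C(\bar z)$ with $\|d^i-e_i\|\le0.11$. Thus $\|d^1+d^2-v_0\|\le0.22$.

On the other hand, let $\|d-v_0\|\le\frac14$ and $0<\tau\le\Delta_0$. Choose $j$ with $\frac23\Delta_j\le\tau\le\frac43\Delta_j$. By (13),

$$
\|\bar z+\tau d-z^j\|\le\Big(\tfrac13+\tfrac{\sqrt2}3+\tfrac1{10}\Big)\Delta_j<\Delta_j ,
$$

so $\bar z+\tau d\notin C$. Hence $d^1+d^2\notin\mathcal T_C(\bar z)$. The tangent cone is not convex, which contradicts ACQ at $\bar z$. $\square$

Only the last sentence uses more than GCQ. So an M-convergent scheme with $q=0$ that satisfies GCQ must reproduce the reentrant corner of [7], whatever functions describe it.

### 5.2 Schemes with Arbitrarily Many Auxiliary Variables

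We call a feasible point $x^*$ of (2) *critical* if there are $x^k\to x^*$ and $\rho_k\ge0$ with

$$
\nabla f(x^k)+\rho_k\nabla V(x^k)\to0,\qquad\rho_kV(x^k)\to0 .
$$

This is the complementary approximate KKT condition of [4], with multipliers of penalty type. The next lemma collects standard consequences.

**Lemma 5.3** *Let $x^*$ be critical for (2). Then, for each $\varepsilon>0$, there are $\varepsilon$-stationary points arbitrarily close to $x^*$. If CCP, quasinormality or the local error bound holds at $x^*$, then $x^*$ is a KKT point.*

**Proof.** Put $\lambda^k:=2\rho_kc(x^k)_+$. Then $\nabla f(x^k)+\sum_j\lambda_j^k\nabla c_j(x^k)\to0$ and $\sum_j|\lambda^k_jc_j(x^k)|=2\rho_kV(x^k)\to0$. This proves the first claim. For large $k$, $\lambda^k$ is supported in $J^*$, so CCP implies the KKT conditions.

If $x^*$ is not a KKT point, then $\|\lambda^k\|\to\infty$. The unit vectors $n^k:=c(x^k)_+/\|c(x^k)_+\|$ then satisfy $\sum_jn_j^k\nabla c_j(x^k)\to0$, and any accumulation point of them contradicts quasinormality. Moreover, if $\hat x^k\in Z$ is nearest to $x^k$, then

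$$
\|c(x^k)_+\|\le(n^k)^T\big(c(x^k)-c(\hat x^k)\big)=o(\|x^k-\hat x^k\|),
$$

which contradicts the error bound. $\square$

We also need a deformation lemma that assumes no constraint qualification. Its descent direction is related to the projected gradient in [14]. Put $Z^\alpha:=\{x\in Z\mid f(x)\le\alpha\}$.

**Lemma 5.4** *Let $\alpha<\beta$, let $Z^\beta$ be compact, and suppose that (2) has no critical point with $\alpha\le f\le\beta$. Then $D\cap Z^\alpha$ is nonempty and connected for every connected component $D$ of $Z^\beta$.*

**Proof.** By compactness, there is $\varepsilon>0$ such that, with $B:=\{x\mid\operatorname{dist}(x,Z^\beta)\le\varepsilon\}$,

$$
\|\nabla f+\rho\nabla V\|^2+\rho V\ge2\varepsilon\quad\text{on }B\cap\{f\ge\alpha\}\text{ for all }\rho\ge0 .
$$

Indeed, violations for $\varepsilon\downarrow0$ would accumulate at a critical point with $\alpha\le f\le\beta$. For $\delta>0$, define

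$$
\rho:=\frac{(-\nabla f^T\nabla V-V-\delta)_+}{\|\nabla V\|^2},\qquad F:=-\nabla f-\rho\nabla V,
$$

with $\rho:=0$ where $\nabla V=0$. The numerator vanishes near the zeros of $\nabla V$, so $F$ is continuous. It satisfies

$$
\nabla V^TF\le V+\delta,\qquad\nabla f^TF=-\|F\|^2-\rho(V+\delta).
$$

Uniform approximation on $B$ yields a smooth field $\tilde F$ with compact support such that

$$
\nabla V^T\tilde F\le V+2\delta\ \text{ on }B,\qquad\nabla f^T\tilde F\le-\varepsilon\ \text{ on }B\cap\{f\ge\alpha\}.
$$

Let $\phi_\delta$ be the flow of the Lipschitz field $\min\{1,(f-\alpha)_+/\delta\}\tilde F$, and put $T:=(\beta-\alpha)/\varepsilon$.

Consider a trajectory on $[0,T]$ that starts in $Z^\beta$. As long as it stays in $B$, the function $f$ does not increase, and $V\le2\delta e^T$ by Gronwall's inequality. Since $V>0$ on the compact set $\partial B\cap\{f\le\beta\}$, the trajectory stays in $B$ if $\delta$ is small. At time $T$, it has reached $\{f\le\alpha+\delta\}$. Points of $Z^\alpha$ do not move.

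The sets $\phi_\delta([0,T]\times D)$ and $\phi_\delta(\{T\}\times D)$ are nonempty, compact and connected subsets of $B$. By Blaschke's selection theorem, they have Hausdorff limits $E$ and $E'$ along some sequence $\delta\downarrow0$. These limits are again nonempty and connected. The estimates above give

$$
D\subseteq E\subseteq Z^\beta,\qquad D\cap Z^\alpha\subseteq E'\subseteq E\cap Z^\alpha .
$$

Since $D$ is a component, $E=D$. Hence $D\cap Z^\alpha=E'$. $\square$

For $\hat z\in\mathbb R^2$, let $\mathrm{MP}(\hat z)$ be the MPVC with the model constraints and the objective $\|z-\hat z\|^2$. The same objective appears in [15, Example 1]. If $\hat z=(\hat a,\hat b)^T$ has positive components, the origin has the unique multipliers $(\eta^G,\eta^H)=(2\hat a,-2\hat b)$. It is then T-stationary but not M-stationary.

**Theorem 5.5** *Let any scheme, any sequence $t_k\downarrow0$, and $\hat z=(\hat a,\hat b)^T$ with $\hat a,\hat b>0$ be given. Then at least one of the following holds along a subsequence.*

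*(a) The subproblems of $\mathrm{MP}(\hat z)$ have critical points whose $z$-components converge to the origin.*

*(b) For some $\tilde z\in\mathbb R^2$, the subproblems of $\mathrm{MP}(\tilde z)$ have critical points whose $z$-components converge to a point of $S$ that is not weakly stationary.*

**Proof.** Let $f_0(z):=\|z-\hat z\|^2$. The weakly stationary points of $\mathrm{MP}(\hat z)$ are $(\hat a,0)$, $(0,\hat b)$ and the origin, with values $\hat b^2$, $\hat a^2$ and $\|\hat z\|^2$. Choose $r\in(0,\hat b)$ and $\alpha$ with

$$
\max\{\hat b^2,(\hat a+2r)^2\}<\alpha<\|\hat z\|^2 .
$$

Put $z^1:=(-r,\hat b)^T$ and $f_1(z):=\|z-z^1\|^2$. The only weakly stationary point of $\mathrm{MP}(z^1)$ is $z^1$. Let $\beta_1:=f_1(\hat a,0)+1$, and let $\beta>\alpha$ be an upper bound for $f_0$ on the disc $\{f_1\le\beta_1\}$. By (A2), all lower level sets of $f_0$ and $f_1$ in $Z(t_k)$ are compact.

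Suppose that (a) and (b) both fail. By (A1), for large $k$ there is then no critical point for $f_1$ with $r^2\le f_1\le\beta_1$, and none for $f_0$ with $\alpha\le f_0\le\beta$.

Choose $\zeta^k\in Z(t_k)$ whose $z$-components converge to $(\hat a,0)$, and let $k$ be large. By Lemma 5.4 for $f_1$, the component of $\zeta^k$ in $Z(t_k)\cap\{f_1\le\beta_1\}$ contains a point $\tilde\zeta^k$ with $f_1\le r^2$. So $\zeta^k$ and $\tilde\zeta^k$ lie in the same component of $Z(t_k)\cap\{f_0\le\beta\}$, and both satisfy $f_0<\alpha$. By Lemma 5.4 for $f_0$, they lie in a connected subset of $Z(t_k)\cap\{f_0\le\alpha\}$.

We have $z_1>z_2$ at $\zeta^k$ and $z_1<z_2$ at $\tilde\zeta^k$. Therefore $S(t_k)\cap\{f_0\le\alpha\}$ meets the diagonal $z_1=z_2$. By (A1), so does $S\cap\{f_0\le\alpha\}$. But the only diagonal point of $S$ is the origin, and $f_0(0)>\alpha$. This is a contradiction. $\square$

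**Corollary 5.6** *Consider any scheme with any number of auxiliary variables.*

*(a) If the scheme is M-convergent, then for all sufficiently small $t$ there is a point of $Z(t)$ at which CCP, quasinormality and the local error bound all fail.*

*(b) Let $t_k\downarrow0$ and $\varepsilon_k>0$ be arbitrary. For some problem $\mathrm{MP}(\tilde z)$ and along a subsequence, the subproblems have $\varepsilon_k$-stationary points whose $z$-components converge to a point that is not M-stationary.*

**Proof.** If (a) were false, there would be a sequence $t_k\downarrow0$ for which all critical points are KKT points, by Lemma 5.3. Both alternatives of Theorem 5.5 would then contradict M-convergence. Statement (b) follows from Theorem 5.5 and the first part of Lemma 5.3. $\square$

Theorem 5.5 says somewhat more than (b). Suppose that, for given $t_k$ and $\varepsilon_k>0$, all inexact limits for the problems $\mathrm{MP}(\tilde z)$ are weakly stationary. Then every pair of multipliers with $\eta^G>0>\eta^H$ occurs at such a limit. So the sign condition in Theorem 4.4 cannot be tightened by any scheme.

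## 6 Final Remarks

Within the class of Definition 5.1, the corner in the method of Hoheisel, Kanzow and Schwartz is forced by M-stationarity as long as no variables are added. One additional variable per vanishing constraint restores ACQ under MPVC-CPLD. More variables yield neither CCP, nor quasinormality, nor an error bound, nor M-stationary limits for inexact solutions.

The lifting has a cost. It adds $l$ variables and $2l$ constraints to NLP$(t)$, and LNLP$(t)$ can have KKT points that do not come from NLP$(t)$, although Theorem 4.1 covers their limits too. We have not tested the scheme numerically and make no claim about its practical efficiency. We also do not know whether MPVC-MFCQ can be replaced by MPVC-CPLD in Theorem 4.4. Finally, Section 5 does not cover methods that change the objective function or use second-order stopping criteria.
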